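\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{A Counting Proof of the Convergence Bound for Wireless Federated Learning with Predicted Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the convergence theorem of Chen, Poor, Saad, and Cui on federated learning (FL) over wireless networks. In their scheme, a base station (BS) averages the local models that it receives with predictions of those that it does not receive. Their bound is governed by the quantity $9K-8A$, where $A$ of the $K$ training samples are represented in the average. This quantity is shown to be a count: after the represented gradients are replaced by their mean, a represented sample costs $1$ and a missing sample costs $9$. One application of Jensen's inequality then replaces the original error analysis, with the same constants, for both full and stochastic gradient descent. The bound is proved whenever its convergence factor is at most one, a condition that the original proof needs but does not state. A counterexample shows that the bound is false without this condition, and the same proof supplies a corrected factor in the remaining case.
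\end{abstract}

{\small\emph{Index Terms} --- Federated learning; user selection; model prediction; convergence analysis.}

\section{Introduction}
In federated learning (FL) over a wireless network, users train local models on their own data and a base station (BS) averages these models. The uplink has few resource blocks (RBs), so many local models are missing at each iteration. The scheme of Chen, Poor, Saad, and Cui \cite{CPSC} selects the transmitting users at random and lets a neural network predict the models of the others. The resulting update differs from a gradient step for two reasons: some data are left out, and some are represented inexactly. The main theorem of that work, \cite[Theorem 1]{CPSC}, bounds the joint effect of these errors on the training loss.

Several works \cite{FS,CYS,Wang,AS} have analyzed related inexact gradient steps. In \cite{FS}, the authors derived a descent inequality for an arbitrary gradient error. They bounded the error of a subsampled gradient by splitting it into a reweighting term and an unsampled term. The work in \cite{CYS} applied this method to FL with packet errors, and the recent work in \cite{Wang} follows a similar route for FL along random walks. The authors in \cite{AS} treated general biased gradients, but they take the bound on the bias as an assumption. For the scheme with predictions, the only earlier proof that we know is the one in \cite{CPSC}, which extends the splitting of \cite{FS}. It writes the error as four weighted sums over three classes of users, bounds each sum, expands the square of the total, and linearizes the result in order to take an expectation. A second splitting, into six sums, handles stochastic gradient descent (SGD).

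The contribution of this paper is a proof that needs no such splitting. In detail:
\begin{itemize}
\item We obtain the error bound of \cite{CPSC} from Jensen's inequality and the count $A+9(K-A)$. The estimate is linear in $A$ from the outset, so nothing has to be reweighted, expanded, or linearized. The passage from this estimate to the loss is the standard one of \cite{FS}, and we include it in full.
\item The argument does not depend on which user owns a sample. Hence, it also proves the SGD result \cite[Theorem 2]{CPSC} without a further estimate.
\item We identify a sign condition that is implicit in \cite{CPSC}, show that the printed inequality is false without it, and prove a corrected inequality when it fails.
\end{itemize}

Section II sets out the model and the bound to be proved. Section III states the convergence results, and Section IV gives the counterexamples. Section V concludes, and the main proofs are in the Appendix.

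\section{System Model and Problem Formulation}
Consider one BS and $U$ users, where user $i$ holds $K_i$ samples and $K=\sum_i K_i$. Sample $k$ of user $i$ has loss $f_{ik}:\mathbb{R}^W\to\mathbb{R}$. The local and global losses are
\[
F_i=\frac{1}{K_i}\sum_{k=1}^{K_i}f_{ik},\qquad F=\frac1K\sum_{i=1}^U K_iF_i .
\]
Let $\bs g^*$ minimize $F$, and let $\bs g_\mu$ be the global model at iteration $\mu$. We write
\[
\Delta_\mu=F(\bs g_\mu)-F(\bs g^*),\qquad \bs G=\nabla F(\bs g_\mu).
\]

\subsection{Training Procedure}
With learning rate $\lambda$, user $i$ computes $\bs w_i=\bs g_\mu-\lambda\nabla F_i(\bs g_\mu)$. A random nonempty set $\mathcal N_1$ of users transmits, and user $i$ belongs to it with probability $p_{i,\mu}$. The prediction of $\bs w_i$ at the BS is written as $\hat{\bs w}_i=\bs w_i-\lambda\bs h_i$. The error $\bs h_i$ is denoted by $\nabla\hat F_i(\bs g_\mu)$ in \cite{CPSC}. A prediction is accepted if
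\begin{equation}\label{eq:test}
E_{i,\mu}=\frac{1}{2W}\|\hat{\bs w}_i-\bs w_i\|^2\le\gamma .
\end{equation}
Let $\mathcal N_2$ be the set of users outside $\mathcal N_1$ whose predictions are accepted. We call the samples of the users in $\mathcal N_1\cup\mathcal N_2$ \emph{represented}, and we let $A\ge1$ be their number. The BS averages the received and accepted models with weights $K_i/A$. Thus,
\begin{equation}\label{eq:update}
\bs g_{\mu+1}=\bs g_\mu-\lambda\bs d,\qquad
\bs d=\bs u+\frac1A\sum_{i\in\mathcal N_2}K_i\bs h_i,
\end{equation}
where $\bs u=\frac1A\sum_{i\in\mathcal N_1\cup\mathcal N_2}K_i\nabla F_i(\bs g_\mu)$ is the mean gradient of the represented samples.

Since $p_{i,\mu}$ and $E_{i,\mu}$ depend on the current model and predictions, expectations are conditional on this state. In particular,
\[
\E(A)=\sum_{i=1}^U K_ip_{i,\mu}+\sum_{i=1}^U K_i(1-p_{i,\mu})\mathbf 1_{\{E_{i,\mu}\le\gamma\}} .
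\]
If the coefficients in a bound below are deterministic, averaging over the state gives the same bound with $\E(\Delta_\mu)$ in place of $\Delta_\mu$.

\subsection{Assumptions}
We use two hypotheses, both taken from \cite[Appendix A]{CPSC}.
\begin{itemize}
\item There are constants $0<\vartheta\le L$ such that, for all $\bs g$ and $\bs v$,
\begin{equation}\label{eq:A1}
\tfrac{\vartheta}{2}\|\bs v\|^2\le F(\bs g+\bs v)-F(\bs g)-\bs v^{T}\nabla F(\bs g)\le\tfrac L2\|\bs v\|^2 .
\end{equation}
This is Taylor's formula under $\vartheta\bs I\preceq\nabla^2F\preceq L\bs I$.
\item There are constants $\zeta_1,\zeta_2\ge0$, which may depend on $\mu$, such that every user satisfies
\begin{equation}\label{eq:A2}
\|\nabla F_i(\bs g_\mu)\|,\ \|\bs h_i\|\le\beta:=\sqrt{\zeta_1+\zeta_2\|\bs G\|^2}.
\end{equation}
\end{itemize}
The main text of \cite{CPSC} also describes $\|\bs h_i\|$ by two further constants. They appear neither in its bound nor in its proof, and we do not need them.

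\subsection{Problem Formulation}
Define $c=(9K-8\E(A))/K$ and
\begin{equation}\label{eq:coef}
\varpi_1=\frac{c\zeta_1}{2L},\qquad
\varpi_2=1-\frac{\vartheta}{L}+\frac{\vartheta c\zeta_2}{L}.
\end{equation}
The inequality stated in \cite[Theorem 1]{CPSC}, for $\lambda=1/L$, is
\begin{equation}\label{eq:main}
\E(\Delta_{\mu+1})\le\varpi_1+\varpi_2\Delta_\mu .
\end{equation}
The last step of its proof inserts a lower bound on $\|\bs G\|^2$ into the term $(c\zeta_2-1)\|\bs G\|^2$. This requires $c\zeta_2\le1$ or, equivalently, $\varpi_2\le1$. That range includes every case in which \eqref{eq:main} is a contracting recursion. Our goal is to prove \eqref{eq:main} on this whole range and to find a valid bound outside it.

\section{Convergence Analysis}
\subsection{Full Gradient Descent}
The following theorem holds for any user selection rule and all $\zeta_1,\zeta_2\ge0$.

\begin{theorem}\label{th:1}
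Assume \eqref{eq:A1} and \eqref{eq:A2}, and let $\lambda=1/L$. If $\varpi_2\le1$, then \eqref{eq:main} holds. If $\varpi_2>1$, then
\begin{equation}\label{eq:corr}
\E(\Delta_{\mu+1})\le\varpi_1+c\zeta_2\Delta_\mu .
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix A.
\end{proof}

The two corollaries in \cite{CPSC} are special cases, subject to the same condition. If no prediction is accepted, then $\E(A)=\sum_iK_ip_{i,\mu}$. If all are accepted, then $c=1$.

A strict acceptance test extends the range of \eqref{eq:main}, as follows.

\begin{corollary}
In the setting of Theorem \ref{th:1}, let $\alpha=\E(A)/K$. If $2WL^2\gamma\le\zeta_1$ and $6(1-\alpha)\zeta_2\le1$, then \eqref{eq:main} holds, even if $\varpi_2>1$.
\end{corollary}
\begin{proof}
By \eqref{eq:test}, accepted errors have norm at most $\eta=\sqrt{\zeta_1}$. The distances $\beta$ and $3\beta$ in Appendix A therefore improve to $\eta$ and $2\beta+\eta$. Since $(2\beta+\eta)^2\le6\beta^2+3\eta^2$,
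\begin{align*}
\E\|\bs d-\bs G\|^2&\le\alpha\eta^2+(1-\alpha)(6\beta^2+3\eta^2)\\
&=c\zeta_1+6(1-\alpha)\zeta_2\|\bs G\|^2 .
\end{align*}
The rest of Appendix A gives \eqref{eq:main} with $c\zeta_2$ replaced by $6(1-\alpha)\zeta_2$, which is no larger.
\end{proof}

\subsection{Stochastic Gradient Descent}
In the SGD update analyzed in \cite[Appendix B]{CPSC}, a user $i^*$ always transmits and uses all of its data. Every other transmitting user $i$ uses a subset $\mathcal K_{i,\mu}$ of its samples. The represented samples are now those in these subsets, together with all samples of $i^*$ and of the users in $\mathcal N_2$. Let $A^{\mathrm S}$ be their number. The update is \eqref{eq:update} with $A^{\mathrm S}$ in place of $A$, where $\bs u$ is the mean of $\nabla f_{ik}(\bs g_\mu)$ over the represented samples.

\begin{theorem}\label{th:2}
Suppose in addition, as in \cite[Appendix B]{CPSC}, that $\|\nabla f_{ik}(\bs g_\mu)\|\le\beta$ for all $i$ and $k$. Then Theorem \ref{th:1} holds for the SGD update with $c=(9K-8\E(A^{\mathrm S}))/K$.
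\end{theorem}
\begin{proof}
The one change needed is given in Appendix B.
\end{proof}

The first case of Theorem \ref{th:2} is the bound of \cite[Theorem 2]{CPSC}.

\section{Counterexamples and Analysis}
This section shows that the case distinction in Theorem \ref{th:1} cannot be removed. It is not used in the proofs above.

Consider four users with one sample each and the common loss
\[
F(x,y)=\tfrac12\left(x^2+\tfrac1{15}y^2\right),
\]
so that $L=1$ and $\vartheta=1/15$. Let $\bs g_\mu=(t,0)$ with $0<4t^2\le\gamma$. Two users transmit, and all predictions have error $\bs h_i=4\bs G$. The network of \cite{CPSC} can produce any prescribed prediction by using zero output weights and a suitable output bias. Both missing models pass the test \eqref{eq:test}, so $A=K$ and $c=1$. Moreover, \eqref{eq:A2} holds with $\zeta_1=0$ and $\zeta_2=16$. Hence, \eqref{eq:main} would give $\Delta_{\mu+1}\le2\Delta_\mu$. However, $\bs d=3\bs G$ and $\bs g_{\mu+1}=(-2t,0)$, so
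\[
\Delta_{\mu+1}=4\Delta_\mu .
\]

With $U$ users, errors $\bs h_i=\sqrt{\zeta_2}\,\bs G$, $\zeta_2>1$, and $t$ small enough to pass the test, the same computation gives $\Delta_{\mu+1}=(1-2/U)^2\zeta_2\Delta_\mu$. Letting $U$ grow shows that the factor in \eqref{eq:corr} is the best possible when $c=1$.

The appendix of \cite{CPSC} takes $\zeta_2\ge1$, while its main text makes no such restriction. For $\zeta_2\ge1$, the condition $\varpi_2\le1$ holds only at $\zeta_2=1$ and $\E(A)=K$. The next result shows that, under \eqref{eq:A1} and \eqref{eq:A2} alone, \eqref{eq:main} breaks down throughout the rest of this range.

\begin{proposition}\label{pr:1}
Fix a number $R\ge1$ of RBs, $\zeta_2\ge1$, and $\alpha\in(0,1]$ with $(\zeta_2,\alpha)\ne(1,1)$. There is a sequence of instances satisfying \eqref{eq:A1} and \eqref{eq:A2}, with $\E(A)/K\to\alpha$, in which \eqref{eq:main} fails for every rule that selects between $1$ and $R$ users.
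\end{proposition}
\begin{proof}
The instances are constructed in Appendix C.
\end{proof}

For $1/c<\zeta_2<1$, which the argument of \cite{CPSC} does not cover either, Theorem \ref{th:1} gives \eqref{eq:corr}. We do not claim that \eqref{eq:corr} is optimal there.

\section{Conclusion}
We have derived the convergence bound of \cite{CPSC} by counting represented and missing samples. The proof keeps the original constants and treats full gradient descent and SGD alike. It establishes the printed inequality whenever its factor is at most one. We have also shown that the inequality can fail for larger factors, and we have proved a corrected bound for that case.

\section*{Appendix}
\subsection*{A. Proof of Theorem \ref{th:1}}
List $K$ vectors, one per sample, entering $\nabla F_i(\bs g_\mu)$ for each sample of user $i$. Replace each of the $A$ represented entries by their mean $\bs u$. The list still has mean $\bs G$, and its entries still have norm at most $\beta$.

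By \eqref{eq:update} and \eqref{eq:A2}, $\|\bs d-\bs u\|\le\beta$, so $\|\bs d\|\le2\beta$. Thus $\bs d$ is within $\beta$ of the $A$ represented entries and within $3\beta$ of the other $K-A$. Jensen's inequality for $\|\bs d-\cdot\,\|^2$ gives
\begin{equation}\label{eq:count}
\|\bs d-\bs G\|^2\le\frac{A+9(K-A)}{K}\,\beta^2 .
\end{equation}

The upper bound in \eqref{eq:A1}, with $\bs g=\bs g_\mu$ and $\bs v=-\bs d/L$, reads $2L(\Delta_{\mu+1}-\Delta_\mu)\le\|\bs d-\bs G\|^2-\|\bs G\|^2$. The right side of \eqref{eq:count} has expectation $c\beta^2$, and hence
\begin{equation}\label{eq:step}
\E(\Delta_{\mu+1})\le\Delta_\mu+\frac{c\zeta_1}{2L}+\frac{c\zeta_2-1}{2L}\|\bs G\|^2 .
\end{equation}
Finally, add $\bs v^T\bs G$ to the three members of \eqref{eq:A1} at $\bs g=\bs g_\mu$, and minimize each over $\bs v$. This gives $-\|\bs G\|^2/(2\vartheta)\le-\Delta_\mu\le-\|\bs G\|^2/(2L)$, that is, the classical bounds (cf.\ \cite{Polyak,FS})
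\[
2\vartheta\Delta_\mu\le\|\bs G\|^2\le2L\Delta_\mu .
\]
If $c\zeta_2\le1$, the lower bound turns \eqref{eq:step} into \eqref{eq:main}. Otherwise, the upper bound turns it into \eqref{eq:corr}. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{th:2}}
Start from the list of the $K$ vectors $\nabla f_{ik}(\bs g_\mu)$. Its mean is $\bs G$, its entries have norm at most $\beta$, and its $A^{\mathrm S}$ represented entries have mean $\bs u$. Appendix A uses no other property of the list. \hfill$\square$

\subsection*{C. Proof of Proposition \ref{pr:1}}
Let $s>0$ and $0<\vartheta<1$ be constants to be chosen below. Take $W=3$, $L=1$, $\bs g_\mu=(1,0,0)$, and
\[
F(x,y,z)=\tfrac12(x^2+y^2+\vartheta z^2).
\]
There are $K$ users with one sample each. Put $n=\lceil\alpha K\rceil$ and $\alpha_K=n/K$, and set
\begin{align*}
i\le n:\quad&F_i=F+(1-\alpha_K)sy,\quad\bs h_i=(0,\sqrt{\zeta_2},0),\\
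i>n:\quad&F_i=F-\alpha_Ksy,\quad\bs h_i=(0,\sqrt{\zeta_2+s^2},0).
\end{align*}
The $F_i$ have mean $F$, and \eqref{eq:A2} holds with $\zeta_1=s^2$ because $\zeta_2\ge1$. With $\gamma=\zeta_2/6$, exactly the first $n$ users pass the test \eqref{eq:test}.

For every selection, $n\le A\le n+R$. All but at most $R$ represented users are predicted users with $i\le n$, and the gradients of the others are bounded independently of $K$. Hence, as $K\to\infty$, uniformly over the selections,
\[
A/K\to\alpha,\qquad
\bs d\to\left(1,\ \sqrt{\zeta_2}+(1-\alpha)s,\ 0\right).
\]
Write $c_0=9-8\alpha$. Since $\Delta_\mu=1/2$, twice the difference between the left and right sides of \eqref{eq:main} tends to
\[
\left[\left(\sqrt{\zeta_2}+(1-\alpha)s\right)^2-1-c_0s^2\right]-\vartheta(c_0\zeta_2-1).
\]
The bracket equals $\zeta_2-1+2(1-\alpha)\sqrt{\zeta_2}\,s+O(s^2)$. It is positive for small $s>0$, since $\zeta_2>1$ or $\alpha<1$. Fix such an $s$, and then choose $\vartheta$ small enough that the whole expression is positive. Then \eqref{eq:main} fails for all large $K$. \hfill$\square$

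\end{document}
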